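# The Minimax Age Gap, to First Order, for Synchronized Flows with Non-Preemptive NBU Service and One Server per Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ synchronized flows that share $M\le N$ non-preemptive servers. Transmission times are i.i.d. and New-Better-than-Used (NBU), errors are i.i.d. with probability $q$, and a flow may occupy only one server at a time. For $q=0$, Sun and Kompella showed that the average age can be kept within one mean transmission time of its optimum. We prove that no causal policy has a constant guarantee of this kind for the maximum age. We also determine the best additive gap for the expected time-average of all weighted means of the sorted ages. In units of the mean time per successful delivery, it is $(\lambda^2-\rho^2)_+/(2\lambda)\pm O(\ln(2+\lambda))$, where $\rho=N/M$ and $\lambda$ is an explicit difference of quantiles. A clocked Maximum Age First policy attains it. The worst case over $N$ and the NBU law is $\min\{\frac14\ln M,\frac12\ln\frac1q\}$ to first order.

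## I. Introduction

A monitoring or control system that depends on many flows of status updates is often only as current as its stalest flow. The staleness of a flow is measured by its *age of information* $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the newest update delivered by time $t$ [1].

Sun and Kompella [2] studied synchronized flows on parallel servers, under the rule that two servers never carry the same flow at once. For preemptive exponential service and for slotted service, they showed that one policy minimizes every symmetric non-decreasing age penalty. For non-preemptive NBU service without errors, they proposed the NP-MASIF-LGFS policy. Its *age of served information* gives a lower bound for all these penalties [2, Theorem 2], and its average age is within one mean transmission time of the optimum [2, Corollary 3]. NBU service with errors was left open.

We ask how far this additive guarantee extends, beyond the average age and beyond error-free transmission. We keep the model of [2] with non-preemptive NBU service. The penalties are weighted means of the sorted ages, which include the average, the median and the maximum. Time is measured in units of the mean time per successful delivery. Our results are the following.

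- Every causal policy, randomized or not, has a worst-case gap of at least $(\lambda^2-\rho^2)_+/(2\lambda)-O(\ln(2+\lambda))$ (Theorem 1). Here $\lambda$ measures how much one extra transmission raises the upper quantiles of the time to deliver a packet.

- A *Clocked MAF-LGFS* policy matches this bound up to $O(\ln(2+\lambda))$, for every $N$, $M$, $q$ and NBU law, and for all these penalties at once (Theorem 2 and Corollary 1).

- Knowing the arrivals does not remove the obstruction. For $N=M$ and periodic arrivals without delay, every policy misses one of two penalties by at least $\lambda/4-O(\ln(2+\lambda))$ (Theorem 3 and Corollary 2).

- For $N=M$ and $q=0$, the best gap for the maximum age is asymptotic to $\frac14\ln M$ for a truncated exponential law and to $\frac12\ln\ln M$ for the exponential law. For each fixed $q>0$, the gap is bounded uniformly in $N$, $M$ and the NBU law (Corollary 3).

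Thus a constant gap for all these penalties is impossible without errors, and possible at any fixed positive error probability.

## II. Related Work

Additive age guarantees for NBU service were obtained for one flow in [3] and for synchronized flows in [4] and [2]. They bound the gap for the average age from above. The one-server rule appears in [2] but not in its conference version [4], and our lower bounds depend on it. For batch jobs, [5] bounds the mean-delay gap from above by a quantity logarithmic in the number of servers.

Our policy builds on the Maximum Age First (MAF) discipline [6] and the Last Generated First Served (LGFS) discipline [3]. Deliberate waiting is known to reduce age on a single server [7], [8]. Synchronized rounds over parallel links with random delays were analyzed for multicast in [9].

Competitive ratios have been studied for one non-preemptive server [10] and for the maximum age over adversarial slotted channels [11]. As in [11], our lower bound uses Yao's method of a random instance [12]. We also use the workload argument for list scheduling [13] and standard properties of NBU laws [14]. We know of no earlier lower bound, valid for all causal policies, on the additive maximum-age gap in the model of [2].

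## III. System Model

### A. Notations and Definitions

We write $x_{[k]}$ for the $k$-th largest component of a vector, $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$, and $|Q|$ for Lebesgue measure. The usual stochastic order is $\le_{\rm st}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All $O(\cdot)$ terms have absolute constants.

**Definition 1.** *NBU:* A random variable $Z\ge0$ is NBU if $\Pr(Z>x+u)\le\Pr(Z>x)\Pr(Z>u)$ for all $x,u\ge0$.

### B. Queueing System Model

There are $N$ flows and $M$ servers, which satisfy the following conditions.

1. The $i$-th packet of every flow is generated at time $S_i\ge0$ and arrives at the queue at time $A_i\ge S_i$. We write $\mathcal I=\{S_i,A_i\}$. Each bounded interval contains finitely many arrivals.
2. Transmissions, called *attempts*, cannot be preempted. Their durations are i.i.d. copies of an NBU variable $X$ with mean $1/\mu\in(0,\infty)$.
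3. Each attempt fails with probability $q\in[0,1)$, independently of everything else. The scheduler learns the outcome when the attempt ends.
4. Two attempts of the same flow never overlap in time.

By condition 4, at most $N$ servers are busy at once, so we assume $M\le N$ and put $\rho=N/M$. Let $\Pi_{np}$ be the set of causal policies for this system. They may idle, randomize, and depend on $N$, $M$, $q$ and the law of $X$.

A *job* is a sequence of back-to-back attempts of one flow that ends at the first success. Let $Y$ be its length. **We take $\mathbb E[Y]=1/(\mu(1-q))$ as the unit of time.** With $X$ and $Y$ independent, put
$$F(x)=\Pr(Y>x),\qquad H(x)=\Pr(X+Y>x).$$
For $1\le k\le N$, define
$$y_k=\min\{x\ge0:F(x)\le k/M\},\qquad z_k=\min\{x\ge0:H(x)\le k/M\},$$
$$\lambda_k=z_k-y_k,\qquad \lambda=\max_k\lambda_k,\qquad B_k=\frac{N-k}{M}+y_k .$$
Roughly, $y_k$ is the length of the $k$-th longest of $M$ jobs, and $z_k$ is the same quantity when each job must first wait for one attempt. Both vanish for $k\ge M$. Finally, let
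$$g(x)=\frac{x^2-\rho^2}{2x}\quad(x>\rho),\qquad g(x)=0\quad(x\le\rho).$$
This function is non-decreasing and 1-Lipschitz.

### C. Age Metrics

Flow $n$ has age $\Delta_n(t)=t-U_n(t)$, with $U_n(0)=0$. Let $\mathcal P_{\rm rank}$ be the class of penalties
$$p(\boldsymbol\Delta)=\sum_{k=1}^N w_k\Delta_{[k]},\qquad w_k\ge0,\quad\sum_kw_k=1 .$$
They are symmetric and non-decreasing. For a given $\mathcal I$, put
$$\bar\Delta_{p,\pi}=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tp(\boldsymbol\Delta_\pi(s))\,ds,\qquad \bar\Delta_p^*=\inf_{\pi\in\Pi_{np}}\bar\Delta_{p,\pi}.$$
We use the subscript $k$ when $p=\Delta_{[k]}$, and "avg" when all $w_k=1/N$. As in [2, Corollary 3], the infimum is taken after $\mathcal I$ is fixed, so the benchmark policy may be tailored to $\mathcal I$.

Let $\alpha(s)=\min\{A_i:S_i>s\}$. The time-average age at the queue is
$$\bar\Delta_{\rm q}=\limsup_{t\to\infty}\frac1t\int_0^t(\alpha(s)\wedge t-s)\,ds .$$
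We call $\mathcal I$ *admissible* if $\bar\Delta_{\rm q}<\infty$. Otherwise every policy has infinite age. The *minimax gap* is
$$\Gamma=\inf_{P\in\Pi_{np}}\ \sup_{\mathcal I\text{ admissible}}\ \sup_{p\in\mathcal P_{\rm rank}}\big(\bar\Delta_{p,P}-\bar\Delta_p^*\big).$$

## IV. Multi-flow Status Update Scheduling: The Best Additive Gap

### A. A Lower Bound for All Causal Policies

**Theorem 1.** *(Multiple flows, multiple servers, NBU transmission times, with or without errors)* Under conditions 1–4, for every $k\le M$ and every $P\in\Pi_{np}$ there is an admissible $\mathcal I$ such that
$$\bar\Delta_{k,P}\ge\bar\Delta_k^*+g(\lambda_k)-C\ln(2+\lambda_k).$$

*Proof idea.* If many flows have just started attempts, a few of them will suffer both a long current attempt and a long next job. A packet arriving now then needs time about $z_k$ to reach all but $k-1$ destinations. A policy can avoid this only by having been nearly silent, and silence delays the previous packet. A potential function turns this conflict into an inequality that telescopes along a random burst of arrivals. See Appendix B. ∎

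The instances in Theorem 1 have in-order arrivals and bounded delays $A_i-S_i$. These delays are positive, as the model of [2] permits.

### B. A Matching Policy

Let $T=\lambda+C_0\ln(2+\lambda)$, where $C_0$ is a large absolute constant chosen in Lemma 7.

**Definition 2.** *Clocked MAF-LGFS (C-MAF-LGFS) policy:* A clock ticks with period $T$. The first tick is uniform on $[0,T)$, and the servers idle until then. Let $V_n$ be the starting time of the latest successfully completed attempt of flow $n$, initially $-\infty$.

1. A flow is *eligible* if it is not in service and $V_n$ is earlier than the latest tick.
2. A free server starts a job for the eligible flow with the smallest $V_n$. If no flow is eligible, the server idles.
3. Each attempt, including each retry within a job, carries the freshest packet of its flow that has arrived.
4. If that packet has already been delivered, or no packet has arrived, the attempt is a *dummy*. The scheduler draws a duration and an outcome itself, and treats them as real.

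The timing of the attempts does not depend on $\mathcal I$. A smaller $V_n$ implies an age at least as large, so Step 2 is MAF among the eligible flows.

**Theorem 2.** *(Multiple flows, multiple servers, NBU transmission times, with or without errors)* Under conditions 1–4, for every admissible $\mathcal I$ and every $p\in\mathcal P_{\rm rank}$,
$$\bar\Delta_{\rm q}+\sum_kw_kB_k-C\ \le\ \bar\Delta_p^*\ \le\ \bar\Delta_{p,\text{C-MAF-LGFS}}\ \le\ \bar\Delta_{\rm q}+\sum_kw_kB_k+g(\lambda)+C\ln(2+\lambda).$$

*Proof.* See Appendix C. ∎

Choosing $k$ with $\lambda_k=\lambda$ in Theorem 1 gives the main result.

**Corollary 1.** Under conditions 1–4,
$$|\Gamma-g(\lambda)|\le C\ln(2+\lambda).$$
If $\lambda_1=\lambda$, the same estimate holds when $\Gamma$ is defined with the maximum age as the only penalty.

### C. Known Periodic Arrivals

Theorem 1 exploits unpredictable arrivals. The next result applies also to policies designed for the given $\mathcal I$.

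**Theorem 3.** *(Average age versus $k$-th largest age)* Under conditions 1–4, for every admissible $\mathcal I$, every $\pi\in\Pi_{np}$ and every $k\le M$,
$$\bar\Delta_{{\rm avg},\pi}+\bar\Delta_{k,\pi}\ge z_k-C\ln(2+\lambda_k).$$

*Proof.* See Appendix D. ∎

**Corollary 2.** Under conditions 1–4, let $N=M$ and $S_i=A_i=i$, and let $k$ satisfy $\lambda_k=\lambda$. Then every $\pi\in\Pi_{np}$ has
$$\big(\bar\Delta_{{\rm avg},\pi}-\bar\Delta^*_{\rm avg}\big)+\big(\bar\Delta_{k,\pi}-\bar\Delta_k^*\big)\ge\frac\lambda2-C\ln(2+\lambda).$$

*Proof.* Here $\bar\Delta_{\rm q}=1/2$. Suppose each flow makes back-to-back attempts, real or dummy, with its freshest packet. Then each arrival, or a fresher packet, is delivered within mean time $\mathbb E[X+Y]\le2$. So $\bar\Delta^*_{\rm avg}\le5/2$, by (3) in Appendix A. Theorem 2 gives $\bar\Delta_k^*\le y_k+\lambda/2+C\ln(2+\lambda)$. Subtract both bounds from Theorem 3. ∎

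## V. Examples

**Corollary 3.** Assume conditions 1–4, and let $\kappa=\min\{\frac12\ln M,\ln\frac1q\}$, with $1/0=\infty$.

(a) The supremum of $\Gamma$ over all $N\ge M$ and all NBU laws is $\kappa/2\pm O(\ln(2+\kappa))$. If $q\le M^{-1/2}$, this also holds with the maximum age as the only penalty.

(b) For exponential transmission times, $\lambda=\lambda_1=\ln\min\{1+\ln M,\,1/q\}\pm O(1)$.

*Proof.* See Appendix E. ∎

For a concrete case, take $q=0$ and $N=M\to\infty$, and let $X$ be a unit-rate exponential variable truncated at $\frac12\ln M$. Its mean tends to 1. We have $y_1\sim\frac12\ln M$, $z_1\sim\ln M$ and $\lambda=\lambda_1$.

With the periodic arrivals of Corollary 2, C-MAF-LGFS has maximum age at most $(\frac34+o(1))\ln M$. By Theorem 3, every policy with average age $o(\ln M)$ has maximum age at least $(1-o(1))\ln M$. Hence any policy with the average-age guarantee of [2, Corollary 3] loses a factor of at least $4/3-o(1)$ in maximum age.

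## VI. Conclusion

For synchronized flows with non-preemptive NBU service and one server per flow, the best additive gap for weighted means of the sorted ages is $g(\lambda)$, up to $O(\ln(2+\lambda))$. Its worst case grows with the number of servers when there are no errors, and stays bounded at any fixed positive error probability. These results concern expected time-averages. They do not settle whether the stochastic ordering of [2, Theorem 2] extends to errors.

## Appendix A. Preliminary Lemmas

**NBU estimates.** Let $Z$ be NBU with mean $m$, and put $\psi(x)=\int_x^\infty\Pr(Z>u)\,du$. Then $\psi(x)\le m\Pr(Z>x)$, so $\psi(x)\le me^{-x/m}$. Also $m\Pr(Z>u)\le\psi(u-m)$ for $u\ge m$, and $\mathbb EZ^2=2\int_0^\infty\psi$. Hence
$$\Pr(Z>x+u)\le e^{1-u/m}\Pr(Z>x)\quad(x,u\ge0),\qquad \operatorname{Var}Z\le m^2. \tag{1}$$

At any stopping time, the remaining durations of the attempts in progress are conditionally independent and $\le_{\rm st}X$. The remaining lengths of jobs in progress are therefore $\le_{\rm st}Y$. In particular, $Y$ and $X+Y$ are NBU, with means $1$ and at most $2$. By (1),
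$$\lambda_k\le z_k\le2+2\ln(M/k)\qquad(k\le M). \tag{2}$$
We write $W_j$ for a sum of $j$ independent copies of $Y$. It has mean $j$ and variance at most $j$.

**Lemma 1.** Let $k\le n\le M$, and let $(Z,v)$ be $(Y,y_k)$ or $(X+Y,z_k)$. For $u>0$, the $k$-th largest of $n$ independent copies of $Z$ is below $v-u$ with probability at most $4e(M/n)e^{-u/2}$.

*Proof.* We may assume $u<v$. Then $\Pr(Z\ge v)\ge k/M$. By (1), the number of copies above $v-u$ is binomial with mean $b\ge k(n/M)e^{u/2-1}$. If $b\ge2k$, Chebyshev's inequality bounds the probability by $4/b$. If $b<2k$, the claimed bound exceeds 1. ∎

**From age to delay.** Call a flow *$a$-stale* until it completes a successful attempt that started at or after time $a$. Let $G_k(a)$ be the time from $a$ until fewer than $k$ flows are $a$-stale. Note that $a+G_k(a)$ is non-decreasing in $a$.

The age $\Delta_{[k]}(t)$ is the measure of the set of $s\in[0,t]$ for which at least $k$ flows have $U_n(t)\le s$. A packet generated after $s$ cannot enter service before $\alpha(s)$. By Fubini's theorem,
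$$\int_0^t\Delta_{[k]}(s)\,ds\ \ge\ \int_0^t\Big[\big(\alpha(s)+G_k(\alpha(s))\big)\wedge t-s\Big]ds . \tag{3}$$
Equality holds if every attempt carries the freshest packet of its flow, with dummies counted as attempts.

**Two inequalities for all policies.** Order the attempts by starting time, and reveal their (duration, outcome) pairs in that order. The starting time and flow of an attempt are determined by $\mathcal I$, the policy's randomness and the earlier pairs. Its own pair is independent of all of these.

Consequently, after any stopping index in this order, the service times that the flows need for their next successes are independent copies of $Y$. They are also independent of what has been revealed. (If a policy makes too few attempts, we complete the sequences with unused independent pairs.) By condition 4, each flow must receive this service sequentially.

Let $m_n(a)$ be the time from $a$ until all but $n$ flows have *started* a successful attempt at or after $a$. Stopping at the attempt that achieves this gives, for $k\le n$,
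$$G_k(a)\ge m_n(a)+(\text{the $k$-th largest of $n$ independent copies of }Y). \tag{4}$$

Next, consider the attempts started from time $a$ on, up to the $j$-th successful one. Their total duration is distributed as $W_j$. If they all start by time $b$, then
$$W_j\le M(b-a)+O_b, \tag{5}$$
where $O_b$ is the total remaining duration at $b$ of the attempts in progress. We have $O_b\le_{\rm st}W_M$ for deterministic $b$. The same holds for $b=a+m_n(a)$, with $O_\infty=0$. Indeed, this $b$ is a stopping time when outcomes are revealed at the start of each attempt and durations at its end.

**Lemma 2.** For every policy, every admissible $\mathcal I$ and every $p\in\mathcal P_{\rm rank}$, we have $\bar\Delta_{p,\pi}\ge\bar\Delta_{\rm q}+\sum_kw_kB_k-C$.

*Proof.* Apply (4) and (5) with $n=\max\{k,M\}$, together with Lemma 1 if $k\le M$. This gives
$$G_k(a)\ge W_{N-n}/M+y_k-\eta,\qquad\eta\ge0,\quad\mathbb E\eta\le C.$$
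So there is a finite $h_0$, independent of $a$ and of the policy, with $\mathbb E[G_k(a)\wedge h_0]\ge B_k-C$ for all $k$. By (3),
$$\mathbb E\int_0^t\Delta_{[k]}\ge\int_0^t(\alpha(s)\wedge t-s)\,ds+(B_k-C)\,s_t,$$
where $s_t=\inf\{s\ge0:\alpha(s)>t-h_0\}$. The integral on the right is $O_{\mathcal I}(t)$ and is at least $(t-h_0-s_t)_+^2/2$. Hence $s_t/t\to1$. Multiply by $w_k$, sum over $k$, and divide by $t$. ∎

## Appendix B. Proof of Theorem 1

Fix $k\le M$. We may assume that $\lambda_k$ exceeds a large absolute constant, since otherwise the theorem is trivial. Put
$$L=\lceil\lambda_k\rceil,\qquad n_0=\lceil M/L^2\rceil,\qquad\delta=10\ln L .$$
By (2), $M/k\ge L^5$. Hence $k\le n_0\le M/4$.

For an integer $i$, call the cell $[i,i+1)$ *active* if at least $n_0$ different flows start attempts in it. Define
$$Q=\bigcup_{i\text{ active}}[i,i+4],\qquad\zeta(t)=t-\sup\big(Q\cap(-\infty,t)\big),$$
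with $\zeta(t)=\infty$ if the set is empty. For an integer $a$, the value $\zeta(a)$ depends only on attempts started before $a$.

Lemmas 3–5 hold for every policy and every arrival sequence, finite or infinite. The first says that beating the delay $z_k$ by $h$ requires a preceding silence of length $h$, followed by enough activity.

**Lemma 3.** Fix an integer $a\ge0$ and let $h=z_k-\delta-4-G_k(a)$. With probability at least $1-C/L^2$:

(i) $h\le\zeta(a)\wedge L$;

(ii) if $h\ge-L$, then $|Q\cap[a,a+L-h]|\ge\rho-\frac12$.

*Proof.* Write $m=m_{n_0}(a)$, and consider three events.

*E1: $G_k(a)\ge m+y_k-\delta$.* By (4) and Lemma 1, this fails with probability at most $C/L^3$.

*E2: $G_k(a)\ge z_k-\delta-(a-i)$ for every active cell $i$ with $a-L-4\le i<a$.* Take the first $n_0$ different flows that start attempts in cell $i$, and let $X_1,\dots,X_{n_0}$ be the durations of their first attempts there. Stop after the last attempt that starts before $a$, and let $Y_l$ be the service that the $l$-th of these flows then needs for a success. If the cell is inactive, complete both lists with independent copies.

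The sums $X_l+Y_l$ are independent copies of $X+Y$. Since attempts can neither be preempted nor overlap within a flow, the $l$-th flow is $a$-stale until at least time $i+X_l+Y_l$. By Lemma 1 and a union bound, E2 fails with probability at most $C/L^2$.

*E3: for all integers $a\le i<i+d\le a+2L$, fewer than $M(d+3)$ successful attempts start in $[i,i+d)$.* By (5), a violation implies $O_{i+d}>2M$ or $W_{M(d+3)}\le M(d+2)$. By Chebyshev's inequality, this has probability at most $(d+4)/M$. So E3 fails with probability at most $CL^3/M\le C/L^2$.

Now assume E1–E3, and $G_k(a)<\infty$ since otherwise there is nothing to prove. E1 gives
$$m+4\le L-h, \tag{6}$$
so $h\le L$. If the last active cell $i<a$ satisfies $a-i\le L+4$, then E2 gives $h\le a-i-4\le\zeta(a)$. Otherwise $\zeta(a)>L$. This proves (i).

Suppose $h\ge-L$. By (6), the cells $a,\dots,a+\lfloor m\rfloor$ lie in $[a,a+2L)$. At least $N-n_0$ different flows start successful attempts in them. The inactive cells account for at most $2L(n_0-1)\le M/4$ of these flows. So at least $N-M/2$ successful attempts start in the active ones.

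Let $Q'$ be the union of $[i,i+4]$ over these active cells. A component $[i,i'+4]$ of $Q'$ arises from active cells within $[i,i'+1)$. By E3, they contain fewer than $M(i'+4-i)$ successful starts. Summing over components gives $M|Q'|\ge N-M/2$. By (6), $Q'\subseteq[a,a+L-h]$, which proves (ii). ∎

For the rest of this appendix assume $\rho<\lambda_k$, since otherwise $g(\lambda_k)=0$. Put $r=L-\rho+\frac12\in(0,L)$, and define the potential $\varphi(t)=\zeta(t)\wedge r$.

**Lemma 4.** If $h\le\zeta(a)$ and $|Q\cap[a,a+L-h]|\ge L-r$, then
$$\int_a^{a+L}\varphi(t)\,dt\le\frac{r^2}2+L\big(\varphi(a)-h\big).$$

*Proof.* Shift time so that $a=0$. Note that $\varphi=0$ almost everywhere on $Q$.

Suppose $h\ge0$, and let $b$ be the first point of $Q$ in $[0,\infty)$. The hypothesis gives $b\le r-h$. Hence $h\le r$, and so $h\le\varphi(0)$. On $[0,b]$ we have $\varphi(t)\le\varphi(0)+t$. For $t>b$ we have $\varphi(t)\le|[b,t]\setminus Q|$, and $|[b,L]\setminus Q|\le r-b$. Therefore
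$$\int_0^L\varphi\le b\varphi(0)+\frac{b^2}2+\frac{(r-b)^2}2=\frac{r^2}2+b\big(\varphi(0)-r+b\big)\le\frac{r^2}2+L\big(\varphi(0)-h\big).$$

Suppose $h<0$. Then $|[0,L]\setminus Q|\le r-h$ and $\varphi(t)\le\varphi(0)+\big(r\wedge|[0,t]\setminus Q|\big)$. Therefore $\int_0^L\varphi\le L\varphi(0)+r^2/2-hr$, and $r\le L$ finishes the proof. ∎

Put $\hat G(a)=G_k(a)\wedge(z_k+L)$ and $\varphi^+(a)=\frac1L\sum_{j=1}^L\varphi(a+j)$.

**Lemma 5.** *(Potential Inequality)* For every integer $a\ge0$,
$$\mathbb E\hat G(a)\ge\gamma+\mathbb E\varphi^+(a)-\mathbb E\varphi(a),\qquad\text{where }\gamma=y_k+\rho+g(\lambda_k)-C\ln L .$$

*Proof.* We claim that on the event of Lemma 3,
$$\hat G(a)\ge z_k-\delta-5-\frac{r^2}{2L}+\varphi^+(a)-\varphi(a). \tag{7}$$
The potential increases at rate at most 1, so $\varphi^+(a)\le1+\frac1L\int_a^{a+L}\varphi$. If $h\ge-L$, then $\hat G(a)=z_k-\delta-4-h$, and (7) follows from Lemma 4. If $h<-L$, then $\hat G(a)\ge z_k-\delta-4+L$, and (7) follows from $\varphi^+\le L$.

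Off that event, the right side of (7) is at most $y_k+2L$. It therefore exceeds the left side by at most $2L+(y_k-G_k(a))_+$. By (4) and Lemma 1 with $n=M$, we have $\mathbb E(y_k-G_k(a))_+\le C$. So (7) holds in expectation with a loss of at most $C$. Finally,
$$z_k-\frac{r^2}{2L}\ge y_k+\lambda_k-\frac{(\lambda_k-\rho)^2}{2\lambda_k}-C=y_k+\rho+g(\lambda_k)-C.\qquad∎$$

*Proof of Theorem 1.*

**The random instance.** Fix an integer $\beta\ge\max\{L^2,z_k+L\}$ and a large integer $\nu>L^2+z_k+L$. Put $c_0=0$ and $c_j=\nu(1+\beta+\dots+\beta^{j-1})$.

Packets arrive in bursts $f=1,2,\dots$ of sizes $J_f\in\{1,\dots,L\}$, where $\Pr(J_f\ge j)=\beta^{1-j}$. The gaps $\xi_{f,j}$ are uniform on $\{1,\dots,L\}$. All these variables are independent. Let $s_1=0$ and $s_{f+1}=s_f+c_{J_f}$. For $j\le J_f$, packet $(f,j)$ is generated at time $s_f+c_j$ and arrives at time
$$a_{f,j}=s_f+c_L+\xi_{f,1}+\dots+\xi_{f,j}.$$

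Arrivals are in order. A burst lasts at most $L^2$, and consecutive bursts are more than $\nu-L^2$ apart. We have $\alpha(s)=a_{f,j}$ on the interval $[s_f+c_{j-1},s_f+c_j)$, which has length $\nu\beta^{j-1}$. Since $\alpha(s)-s$ is bounded, every realization is admissible. By the strong law of large numbers, almost surely $s_f/f\to\nu L$ and the upper limit defining $\bar\Delta_{\rm q}$ is a limit.

**The benchmark.** For a fixed realization, consider the policy that sends only the last packet of each burst. It treats the $N$ resulting jobs as a batch and serves the batches one after another. Within a batch, it starts a waiting job whenever a server is free.

Batch durations are i.i.d. with finite variance, and their law does not depend on $\nu$. Kingman's bound [15] says that a single-server queue with constant interarrival time $d$ and i.i.d. service times $Z$, where $\mathbb EZ<d$, has mean wait at most $\operatorname{Var}Z/(2(d-\mathbb EZ))$. Longer interarrival times only reduce the waits. So for large $\nu$, each batch has mean wait at most 1.

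All jobs of a batch start within time $W_N/M$. The expected number still running $y_k+u$ later is at most $MF(y_k+u)\le ke^{1-u}$. By Markov's inequality, fewer than $k$ jobs remain after mean time at most $\rho+y_k+C$.

The values of $s$ that belong to skipped packets incur an extra delay of at most $L^2$. Within each burst they form a fraction $c_{J_f-1}/c_{J_f}\le1/\beta\le1/L^2$ of all values. The computation behind (3) therefore gives, for every realization,
$$\bar\Delta_k^*\le\bar\Delta_{\rm q}+\rho+y_k+C. \tag{8}$$

**The causal policy.** Fix $f$. Let $\mathcal I_j$ consist of the earlier bursts and the packets $(f,1),\dots,(f,j)$, with no later arrivals. Run $P$ on $\mathcal I_1,\dots,\mathcal I_L$ with the same randomness, and mark the $j$-th run by a subscript $j$. These runs are independent of $J_f$.

By causality, runs $j$ and $j+1$ agree before $a_{f,j+1}$. The gap $\xi_{f,j+1}$ is uniform and independent of run $j$. Hence
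$$\mathbb E\varphi_{j+1}(a_{f,j+1})=\mathbb E\varphi_j^+(a_{f,j}).$$
Apply Lemma 5 to each run, conditionally on its arrivals. The potentials telescope, and $0\le\varphi\le L$, so
$$\sum_{j=1}^L\mathbb E\hat G_j(a_{f,j})\ge L(\gamma-1).$$

If $J_f=j$, the actual run agrees with run $j$ up to time $a_{f,j}+z_k+L$. This event has probability at least $(1-1/\beta)\beta^{1-j}$. Since $\hat G\le\beta$,
$$\mathbb E\int_{s_f}^{s_{f+1}}\hat G(\alpha(s))\,ds\ \ge\ \nu\Big(1-\frac1\beta\Big)\sum_{j=1}^L\mathbb E\hat G_j(a_{f,j})\ \ge\ \nu L(\gamma-2).$$

The conditional expectations of these integrals given $\mathcal I$ are uniformly bounded. By the reverse Fatou lemma, with positive probability their running averages over $f$ have upper limit at least $\nu L(\gamma-2)$. Choose such a realization for which the two almost sure limits above also hold. Because $\alpha(s)-s$ and $\hat G$ are bounded, the truncation at $t$ in (3) costs only a bounded amount. Thus $\bar\Delta_{k,P}\ge\bar\Delta_{\rm q}+\gamma-2$, and subtracting (8) proves the theorem. ∎

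## Appendix C. Proof of Theorem 2

Condition on the first tick. The *phase* of a later time is its distance from the latest tick. We first construct an envelope for the tail of $Y$:
$$\Phi(x)=\begin{cases}e^{-x/4},&x<0,\\ F(x),&0\le x<y_1,\\ M^{-1}e^{-(x-y_1)/4},&x\ge y_1.\end{cases}$$

**Lemma 6.** The function $\Phi$ is non-increasing, $F\le e\Phi$, and $\Phi(y_k)\le k/M$ for $k\le M$. For all real $x$ and all $u\ge0$,
$$M^{-1}e^{-u/4}\Phi(x)\le\Phi(x+u)\le e^{1-u/4}\Phi(x), \tag{9}$$
$$H(x+\lambda)\le e\Phi(x),\qquad\mathbb E\,\Phi(x+\lambda-X)\le C\Phi(x). \tag{10}$$

*Proof.* Everything up to (9) follows from (1) and from $1/M<F\le1$ on $[0,y_1)$.

The first inequality in (10) is trivial for $x<0$. For $0\le x<y_1$, take $k=\lceil MF(x)\rceil$. Then $y_k\le x$, so $H(x+\lambda)\le H(z_k)\le k/M\le2F(x)$. For $x\ge y_1$, use $H(y_1+\lambda)\le1/M$ and (1).

For the second inequality, put $s=x+\lambda-X$ in the bound
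$$\Phi(s)\le F(s)+e^{-s/4}\mathbf 1_{\{s<0\}}+M^{-1}e^{-(s-y_1)/4},$$
and recall that $\mathbb Ee^{X/4}\le C$ by (1).

- The first term has mean $H(x+\lambda)\le e\Phi(x)$.
- If $x+\lambda\ge0$, the NBU property bounds the mean of the second term by $C\Pr(X>x+\lambda)\le CH(x+\lambda)$. If $x+\lambda<0$, this mean is at most $Ce^{-x/4}=C\Phi(x)$.
- The third term has mean at most $CM^{-1}e^{-(x-y_1)/4}$. This is at most $C\Phi(x)$, by the definition of $\Phi$ for $x\ge y_1$ and by (9) for $x<y_1$. ∎

An attempt *straddles* $t$ if it starts before $t$ and ends after $t$. If flow $n$ has such an attempt, let $R_n(t)$ be its remaining duration. With $Y$ independent of the schedule, define
$$\Psi_t(x)=\sum_n\Pr\big(\text{flow $n$ has an attempt straddling $t$, and }R_n(t)+Y>x\big).$$
The next lemma shows that the idle part of a period drains these attempts.

**Lemma 7.** If $C_0$ is large enough and $t$ has phase $v$, then for all real $x$,
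$$\Psi_t(x)\le CM\,\Phi\big(x-T-2+(v-\rho)_+\big).$$

*Proof.* Put $\omega=\rho+2$. The NBU property always gives $\Psi_t(x)\le MH(x)\le eM\Phi(x-\lambda)$. This settles the case $v\le\omega$.

So assume $\omega<T$. We show by induction over the ticks $t_0$ that, for an absolute constant $K$,
$$\Psi_{t_0+v}(x)\le KM\,\Phi(x+v-\omega-T),\qquad\omega<v\le T. \tag{11}$$
The case $v=T$ for the preceding tick gives $\Psi_{t_0}(x)\le KM\Phi(x-\omega)$. At the first tick, $\Psi_{t_0}=0$. Write $t=t_0+v$.

*Step 1: one sequence of retries.* Suppose an attempt starts, or is in progress, at a stopping time $\sigma\in[t-T,t)$, and is retried until the first success. We claim that, given the history at $\sigma$, this sequence contributes at most
$$(T+1)\,H(x+t-\sigma-1) \tag{12}$$
to $\Psi_t(x)$.

Let $Y_0$ be the time within a job at which its successful attempt starts. On the event $Y_0\ge i$, the first attempt that starts at or after $i$ begins a fresh job. Hence $\Pr(Y_0\ge i)H(s)\le H(s+i)$ for all real $s$.

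Classify the attempt straddling $t$ by the interval $[\sigma+i,\sigma+i+1)$ in which it starts, counting earlier starts under $i=0$. There are at most $T+1$ classes. For class $i$ to contribute, an attempt of that class must be in progress at time $(\sigma+i+1)\wedge t$. This has probability at most $\Pr(Y_0\ge i)$, because the remainder at $\sigma$ of the first attempt is $\le_{\rm st}X$. Given the history at time $(\sigma+i+1)\wedge t$, the remaining duration is again $\le_{\rm st}X$. So class $i$ contributes at most
$$\Pr(Y_0\ge i)\,H(x+t-\sigma-i-1)\le H(x+t-\sigma-1).$$
This proves (12).

*Step 2: the backlog clears early.* Let $\mathcal E$ be the event that some server idles during $[t_0,t_0+\omega]$. Each flow starts at most one job per period. If $\mathcal E$ fails, then at most $N$ new jobs and $M$ unfinished ones supply work $M\omega=N+2M$. By (1), $Y$ has an exponential tail with absolute constants. Bernstein's inequality gives
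$$\Pr(\mathcal E^c)\le\Pr(W_{N+M}\ge N+2M)\le e^{-cM^2/(N+M)}\le e^{-cM/T}.$$
The event $\mathcal E^c$ is determined before $t$, so it contributes at most $e^{-cM/T}MH(x)$ to $\Psi_t(x)$.

*Step 3: recursion.* When a server idles, no eligible flow is waiting. From then until the next tick, a flow can become eligible only by freeing its own server, so it restarts at once. Thus on $\mathcal E$, a flow with an attempt straddling $t$ was in service at time $t_0+\omega$. Its attempt at that time is of one of two kinds.

- *It started at or after $t_0$.* The flow then stops at its first success. Apply (12) with $\sigma=t_0+\omega$ to at most $M$ such flows.
- *It straddles $t_0$.* It then ends at $\sigma=t_0+R_n(t_0)$. If $\sigma<t$, the flow continues until its next success and stops, so (12) applies. If $\sigma\ge t$, its contribution is at most $F(x+t-\sigma)$, which is also bounded by (12).

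Adding the contributions, with $X$ an independent copy, gives
$$\Psi_t(x)\le(T+1)\Big[MH(x+v-\omega-1)+\mathbb E\,\Psi_{t_0}(x+v-1-X)\Big]+e^{-cM/T}MH(x).$$
Let $x'=x+v-\omega-T$, so that $x'\le x$. The induction hypothesis, (9) and (10) yield
$$\Psi_t(x)\le M\Phi(x')\Big[C(1+K)(T+1)e^{-(T-\lambda)/4}+eMe^{\lambda/4-cM/T}\Big],$$
where $C$ does not depend on $C_0$.

Choose $C_0\ge2$ so that $C(T+1)e^{-(T-\lambda)/4}\le\frac12$ for all $\lambda\ge0$. By (2), $\lambda\le T=O(1+\ln M)$, so the last term in the bracket is at most an absolute constant $C_1$. Then $K=1+2C_1$ gives (11). ∎

*Proof of Theorem 2.* The first inequality is Lemma 2, and the second is immediate. For the third, fix $a\ge T$. Let $v$ be its phase, and put $t_0=a-v$ and $t_1=t_0+T$. "Stale" will mean $a$-stale. Define
$$\iota=\min\{T-v,\,(T-\rho)_+\}.$$
We prove that for all $k$,
$$\mathbb E[G_k(a)\mid v]\le B_k+\iota+C. \tag{13}$$

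We will use the estimate
$$\mathbb E(x-W_j/M)_+\le(x-j/M)_++C\qquad(0\le x\le T). \tag{14}$$
To prove it, replace $j$ by $j\wedge\lceil xM\rceil$. The standard deviation of $W_j/M$ is then at most $\sqrt{(T+1)/M}\le C$.

**Idle time.** Let $I$ be the total idle time of the servers in $[a,t_1)$. Clearly $I\le M(T-v)$.

If any server idles in $[t_0,t_1)$, then at least $N-M$ jobs start in that period. Let $W'$ be the total length of the first $N-M$ jobs started from $t_0$ on, so that $W'$ is distributed as $W_{N-M}$. Let $O$ be the total remaining length of the jobs in progress at $t_1$, so that $\mathbb EO\le M$. Then $I\le(MT-W')_++O$. Applying (14) with $x=T\wedge\rho$ gives
$$\mathbb E(I/M-\iota)_+\le C. \tag{15}$$

**Workload.** If $k>M$, let $\theta=a+G_k(a)$. If $k\le M$, let $\theta$ be the first time at or after $t_1$ when every stale flow is in service.

Jobs started in $[a,t_1)$ go to eligible flows, and these are stale. From $t_1$ on, every waiting stale flow is eligible and has priority over the non-stale flows. During $[t_1,\theta)$ some stale flow is waiting, so no server idles and all new jobs go to stale flows.

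Each job started at or after $a$ ends the staleness of its flow. So the jobs started in $[a,\theta)$ belong to different flows, and there are at most $N-k+M$ of them. (For $k>M$, at most $N-k$ of them finish before $\theta$.) Adding at most $M$ jobs that straddle $a$, we get
$$M(\theta-a)\le I+W,\qquad W\le_{\rm st}W_{N-k+2M}. \tag{16}$$
For $k>M$, (15) and (16) prove (13).

**The last flows.** Let $k\le M$, and put $\theta^*=\max\{\theta,\ a+T-(v-\rho)_+\}$. Since $T-(v-\rho)_+=\iota+(T\wedge\rho)$, (16) gives
$$\theta^*-a\le\iota+(I/M-\iota)_++\max\{W/M,\ T\wedge\rho\}.$$
By (14) and (15), $\mathbb E[\theta^*-a]\le\iota+(N-k)/M+C$.

After $\theta$, no stale flow waits, because it has priority for the server that it frees. Consider a flow that is stale at $\theta$.

- If its current attempt started at or after $a$, it stays stale for a further time $\le_{\rm st}Y$. There are at most $M$ such flows.
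- Otherwise that attempt straddles $a$. The flow then stays stale until $a+R_n(a)+Y_n$, where $Y_n$ is the service it needs for its first success after that attempt. This is a copy of $Y$ independent of $R_n(a)$.

By Lemmas 6 and 7, the expected number of stale flows at time $\theta^*+y_k+2+u$, for $u\ge0$, is at most
$$MF(y_k+u)+\Psi_a\big(T-(v-\rho)_++2+y_k+u\big)\le CM\Phi(y_k+u)\le Cke^{-u/4}.$$
By Markov's inequality, $\Pr\big(a+G_k(a)>\theta^*+y_k+2+u\big)\le Ce^{-u/4}$. Integrating over $u$ proves (13).

**Averaging.** The phase $v$ is uniform on $[0,T)$. If $T>\rho$, then
$$\mathbb E\iota=\frac1T\Big[\rho(T-\rho)+\frac{(T-\rho)^2}2\Big]=g(T).$$
If $T\le\rho$, then $\iota=0=g(T)$. Moreover $g(T)\le g(\lambda)+C_0\ln(2+\lambda)$. Now use the equality in (3). The values $s<T$ contribute only a bounded amount, because $a+G_k(a)$ is non-decreasing. Multiplying by $w_k$ and summing completes the proof. ∎

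## Appendix D. Proof of Theorem 3

If $\lambda_k$ is at most an absolute constant, Lemma 2 suffices. Otherwise we use the notation of Lemma 3, which places no condition on $\rho$.

For an integer $a$, let $i<a$ be the last active cell before $a$, and let $i'\ge a$ be the first active cell from $a$ on. Put
$$d^-(a)=(a-i)\wedge L,\qquad d^+(a)=(i'+1-a)\wedge L,$$
with the value $L$ if the cell does not exist. Lemma 3(i), with the exceptional event handled as in Lemma 5, gives
$$\mathbb E\hat G(a)\ge z_k-\mathbb Ed^-(a)-C\ln L. \tag{17}$$

The $d^+(a)-1$ cells beginning with cell $a$ are inactive. At most $L(n_0-1)\le N/L$ flows start attempts in them. Hence
$$\frac1N\sum_{j=1}^N\big(G_j(a)\wedge L\big)\ge\Big(1-\frac1L\Big)\big(d^+(a)-1\big)\ge d^+(a)-2. \tag{18}$$

Let $i<i'$ be consecutive active cells. As $a$ runs through $i+1,\dots,i'$, the functions $d^-$ and $d^+$ take the same values in opposite orders. So their sums over $0\le a<t$ differ by $O(L^2)$ on every sample path.

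Since $\alpha(s)\ge\lfloor s\rfloor$, we have $\alpha(s)+G_j(\alpha(s))-s\ge G_j(\lfloor s\rfloor)-1$. Insert (17) and (18) into (3) and add the results. The terms $d^\pm$ cancel in the time-average, leaving $z_k-C\ln L$. The sum of two upper limits is at least the upper limit of the sum, so the theorem follows. ∎

## Appendix E. Proof of Corollary 3

**(a) Upper bound.** The first attempt of a job fails with probability $q$, so $qH\le F$. With (1), this gives $\lambda\le1+\ln(1/q)$.

Next, $H(2x)\le2F(x)$, so $z_k\le2(y_k+2)$ by (1). Hence $\lambda\le z_1/2+2$. The tails of $X$ and $Y$ are both at most $e^{1-x}$, which gives $H(x+2)\le(1+x)e^{-x}$ for $x\ge0$. So $z_1\le\ln M+C\ln(2+\ln M)$.

Together, these bounds give $\lambda\le\kappa+C\ln(2+\kappa)$. Apply Corollary 1 with $g(\lambda)\le\lambda/2$.

**(a) Lower bound.** We may assume that $\kappa$ is large. Take $N=M$, so that $g(x)\ge(x-1)/2$. Let $X$ be the minimum of $\kappa$ and a unit-rate exponential variable. This law is NBU. Since $q\le e^{-\kappa}$, we have $\mathbb EY=1+O(e^{-\kappa})$, so normalizing the time unit changes the estimates below by $O(1)$.

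Let $k=\lfloor Me^{-2\kappa}\rfloor\ge1$. Then $\frac12e^{-2\kappa}\le k/M\le e^{-2\kappa}$. For $x<2\kappa$ we have $H(x)>e^{-2\kappa}$, so $z_k\ge2\kappa$.

A job longer than $\kappa$ must begin with a failure. Both $X$ and $Y$ are stochastically smaller than an exponential variable of rate $1-q$. So for $x\ge\kappa$,
$$F(x)\le qH(x)\le e^{-\kappa}(1+x)e^{-(1-q)x}.$$
It follows that $y_k\le\kappa+C\ln\kappa$, and hence $\lambda_k\ge\kappa-C\ln\kappa$. Now apply Theorem 1. If $q\le M^{-1/2}$, then $k=1$, so the penalty is the maximum age.

**(b)** Here $F(x)=e^{-x}$, so $\lambda_k=\ln\big(e^{z_k}H(z_k)\big)$. A convolution gives
$$e^xH(x)=\begin{cases}1+x,&q=0,\\[2pt] 1+\dfrac{1-q}{q}\big(1-e^{-qx/(1-q)}\big),&q>0.\end{cases}$$
This function is increasing in $x$, so $\lambda=\lambda_1$. It lies within an absolute constant factor of $\min\{1+x,1/q\}$. Finally, $\ln M\le z_1\le2+2\ln M$ by (2), which gives the stated value of $\lambda$. ∎
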